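# A Uniqueness Theorem for Gaussian Semiparametric Estimation in Long-Range Dependent Multivariate Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian semiparametric estimators of the memory parameter of a $q$-dimensional time series are defined as global minimizers of a non-convex function, but they are computed by local search or by a single Newton step. We ask whether these procedures return the same estimate. For any positive semidefinite spectral density estimator obeying a moment bound and a law of large numbers near the zero frequency, we show that, with probability tending to one, the objective function has exactly one stationary point in all of $\mathbb R^q$. The underlying result is deterministic, and its constants depend only on $q$, however close to singular the long-run covariance matrix may be. A scoring iteration finds this point from any starting value. For nearly collinear series with common memory, the minimizer remains asymptotically normal and Wald tests remain valid. The two-step estimator can instead lose its rate of convergence, and we find the threshold at which this happens.

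## 1 Introduction

The Gaussian semiparametric estimator (GSE), or local Whittle estimator, of the memory parameter was proposed by Künsch (1987), and its asymptotic theory is due to Robinson (1995). Lobato (1999) introduced a multivariate objective function and studied the estimator given by one Newton step from the univariate estimates. Shimotsu (2007) proved consistency and asymptotic normality for the global minimizer of Lobato's function over a compact set, and for a variant which models the phase. Unrestricted phases are treated in Robinson (2008) and Düker and Pipiras (2019).

Pumi and Lopes (2013) replace the periodogram in Lobato's function by a general spectral density estimator. They also prefer full minimization, the "single-step" estimator, to the two-step procedure, on the grounds that computers have made it easy. Speed alone does not settle the matter, because numerical routines find stationary points while the theory concerns the global minimizer.

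In one dimension the objective function is convex (see Baum, Hurn and Lindsay, 2020), so there is no difficulty. In higher dimensions even its limit can fail to be quasi-convex. To our knowledge, the available information is local. For a fixed long-run covariance matrix $G$, the Hessian is positive definite near the true value, and Newton steps from a good preliminary estimate approximate the minimizer (Robinson, 1988; Lobato, 1999). This neighborhood can shrink as $G$ approaches singularity. Baek, Düker and Pipiras (2023) use the univariate estimates instead of the joint minimizer, partly for computational reasons.

In this paper we ask: *can the objective function have stationary points other than the estimator, and does it matter how the estimator is computed?*

Our answer has three parts. First, if the partial sums of the normalized spectral estimates are close enough to linear, there is exactly one stationary point in $\mathbb R^q$. The tolerance depends only on $q$, and no parameter space has to be specified. Second, a scoring iteration converges to this point from anywhere, in a number of steps which is logarithmic in the condition number of $G$. Third, the single-step and two-step estimators are not interchangeable. Let $m$ be the number of frequencies used and $\rho$ the smallest eigenvalue of the long-run correlation matrix. For invertible mixtures of series with common memory, the single-step estimator is asymptotically normal whatever $\rho$ may be. The two-step estimator is equivalent to it when $\rho\gg m^{-1/2}$, and can fail to be $m^{1/2}$-consistent when $\rho\ll m^{-1/2}$.

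Passing from a limit function to its sample version by uniform convergence of derivatives is a standard strategy on compact sets; see Mei, Bai and Montanari (2018). Here it does not suffice. The limit function is infinite on part of the usual parameter space, the domain is unbounded, and the derivatives are not bounded uniformly in $G$. We therefore regard the matrix in the objective function as a Gram matrix of exponential sums, and use an elementary relative of the Turán–Nazarov and Remez-type inequalities (Nazarov, 1993; Borwein and Erdélyi, 1995).

Section 2 fixes the notation and shows what can go wrong. Section 3 contains the uniqueness results, Section 4 treats nearly collinear series, and Section 5 concludes. All proofs are collected in Appendix A.

## 2 Preliminaries

We write $B'$ and $B^*$ for the transpose and conjugate transpose, and $\|B\|$ and $\|B\|_2$ for the operator and Hilbert–Schmidt norms. The Hadamard product is $\odot$ and $\mathbf 1=(1,\dots,1)'$. For $u\in\mathbb R^q$, $|u|$ is the Euclidean norm, $D_u=\operatorname{diag}(u_r)$ and $\lambda^u=\operatorname{diag}(\lambda^{u_r})$.

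Let $X_1,\dots,X_n$ be a sample from a $q$-dimensional process, with periodogram $I_n=w_nw_n^*$, where $w_n(\lambda)=(2\pi n)^{-1/2}\sum_t X_te^{\mathrm it\lambda}$. Let $f_n$ be a Hermitian positive semidefinite estimator of the spectral density. For $1\le j\le m$ put

$$\lambda_j=\frac{2\pi j}{n},\qquad \nu_j=\log j-\frac1m\sum_{k=1}^m\log k .$$

Given Hermitian positive semidefinite matrices $g_1,\dots,g_m$, define

$$\widehat G(d)=\frac1m\sum_{j=1}^m\lambda_j^{d}g_j\lambda_j^{d},\qquad S(d)=\log\det\widehat G(d)-2\,\mathbf 1'd\;\frac1m\sum_{j=1}^m\log\lambda_j .\tag{2.1}$$

Equivalently,

$$S(d)=\log\det\frac1m\sum_{j=1}^m e^{\nu_jD_d}g_je^{\nu_jD_d}.\tag{2.2}$$

The choice $g_j=\operatorname{Re}f_n(\lambda_j)$ gives the objective function of Pumi and Lopes (2013), and that of Lobato (1999) when $f_n=I_n$. (The exponent is printed with the opposite sign in display (2.9) of the former paper.) The choice $g_j=I_n(\lambda_j)$ gives the version with unrestricted phases. We treat all of them together. If $d^Q$ is the vector of univariate estimates, the two-step estimator is

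$$\widetilde d=d^Q-\nabla^2S(d^Q)^{-1}\nabla S(d^Q).\tag{2.3}$$

Fix $d_0\in\mathbb R^q$ and a Hermitian positive definite $G=MM^*$, with $M$ square. For $0<\gamma<1$, let

$$Y_j=M^{-1}\lambda_j^{d_0}g_j\lambda_j^{d_0}(M^*)^{-1},\qquad \Delta_\gamma=\sup_{0<x\le1}x^{\gamma-1}\Big\|\frac1m\sum_{j\le xm}Y_j-xI\Big\|.\tag{2.4}$$

The number $\Delta_\gamma$ measures how far the data are from the power law with parameters $(d_0,G)$. It does not depend on the choice of $M$. Up to a constant, the limiting form of $S(d_0+\theta)$ is

$$L(\theta)=\log\det\Big(\frac{G_{rs}}{1+\theta_r+\theta_s}\Big)_{r,s=1}^q+2\,\mathbf 1'\theta,\qquad\theta\in(-1/2,\infty)^q .\tag{2.5}$$

Neither convexity nor algebra alone can give uniqueness.

**Proposition 2.1.** *(a) For $q=3$, $G=\mathbf 1\mathbf 1'+\epsilon I$ and $\epsilon>0$ small, $L$ is not quasi-convex.*

*(b) For $q=2$ and $m=3$, there are real positive definite $g_1,g_2,g_3$ for which $S$ has two distinct local minimizers, separated by a line on which $S$ is larger.*

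To obtain bounds free of $G$ we use an adapted norm. For a positive definite $F$, put

$$P(F)=\operatorname{Re}\big[F\odot(F^{-1})'\big],\qquad H(F)=2\big(P(F)+I\big),$$

$$|u|_F^2=u'P(F)u=\operatorname{tr}(F^{-1}D_uFD_u)=\|F^{-1/2}D_uF^{1/2}\|_2^2 .$$

The matrix $P(F)$ is symmetric and satisfies $P(F)\mathbf 1=\mathbf 1$. It depends on $F$ only through the correlation matrix of $F$, whose smallest eigenvalue we denote by $\rho(F)$. Moreover,

$$|u|\le|u|_F\le\rho(F)^{-1/2}|u|,\qquad\text{and}\qquad aF\le\widetilde F\le bF\ \Longrightarrow\ |u|^2_{\widetilde F}\le\frac ba\,|u|_F^2 ,\tag{2.6}$$

for $0<a\le b$. The first bound is the inequality of Fiedler (1961). It holds because $F^{-1/2}D_uF^{1/2}$ has eigenvalues $u_r$. The other two follow from the trace formula. We write $H=H(G)$, so that $2|u|_G^2\le u'Hu\le4|u|_G^2$ and $H\mathbf 1=4\cdot\mathbf 1$.

## 3 Asymptotic Theory: Uniqueness

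We begin with the limit function. It increases along every ray from the origin, at least as fast as it would for uncorrelated components.

**Theorem 3.1.** *For every positive definite $G$ and every $\theta\in(-1/2,\infty)^q$,*

$$\theta'\nabla L(\theta)\ \ge\ \sum_{r=1}^q\frac{4\theta_r^2}{1+2\theta_r},$$

*with equality if and only if $D_\theta$ commutes with $G$.*

**Remark 3.1.** Integration along a ray gives $L(\theta)-L(0)\ge\sum_r\{2\theta_r-\log(1+2\theta_r)\}$. This is the consequence of Oppenheim's inequality on which the consistency proof of Shimotsu (2007) rests. That bound locates the global minimum but does not exclude other stationary points.

A *box* is a product of compact intervals. A point $d$ of a box $\Theta$ is *stationary in $\Theta$* if $(d_1-d)'\nabla S(d)\ge0$ for all $d_1\in\Theta$. Our main result makes no probabilistic assumption.

**Theorem 3.2.** *There are $\gamma\in(0,1/4]$, $\delta>0$ and $C<\infty$, depending only on $q$, with the following property. If $\Delta_\gamma\le\delta$ for some $d_0$ and some positive definite $G$, then $\widehat G(d)$ is positive definite for all $d\in\mathbb R^q$, and:*

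*(a) $S$ has exactly one stationary point $\widehat d$ in $\mathbb R^q$. It is the global minimizer, and $|\widehat d-d_0|_G\le C\Delta_\gamma$.*

*(b) Every box $\Theta$ containing $d_0$ has exactly one point which is stationary in $\Theta$.*

*(c) For all $d\in\mathbb R^q$,*

$$C^{-1}\min\{1,|d-\widehat d|_G^2\}\le\min\{1,S(d)-S(\widehat d)\}\le C\,\nabla S(d)'P(\widehat G(d))^{-1}\nabla S(d).$$

*(d) $|\widehat d-d_0+H^{-1}\nabla S(d_0)|_G\le C\Delta_\gamma|\widehat d-d_0|_G$.*

Part (c) is a gradient inequality of the kind introduced by Polyak (1963), in a metric computed from the data. It leads to the scoring iteration

$$d^{(k+1)}=d^{(k)}-\frac{1}{8q\log^2m}\,P\big(\widehat G(d^{(k)})\big)^{-1}\nabla S(d^{(k)}).\tag{3.1}$$

**Theorem 3.3.** *Under the hypothesis of Theorem 3.2, let $d^{(0)}\in\mathbb R^q$ and $0<\epsilon\le1/2$. Then $|d^{(k)}-\widehat d|\le\epsilon$ whenever*

$$k\ge C\log^2m\,\Big\{|d^{(0)}-d_0|\log m+\log\frac1{\epsilon\,\rho(G)}\Big\},$$

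*where $C$ depends only on $q$.*

We now give conditions under which the hypothesis holds in large samples. Let $J_j=\lambda_j^{d_0}f_n(\lambda_j)\lambda_j^{d_0}$.

- Assumption **A1**. As $n\to\infty$, $m\to\infty$ and $m/n\to0$.
- Assumption **A2**. For some Hermitian positive definite $\Gamma$ and each $x\in(0,1]$, $m^{-1}\sum_{j\le xm}J_j\to x\Gamma$ in probability.
- Assumption **A3**. $\max_{j\le m}\mathbb E\operatorname{tr}J_j=O(1)$.

**Remark 3.2.** For the periodogram, **A2** and **A3** are known to hold, for every bandwidth satisfying **A1**, under the linear process conditions in Section 3 of Pumi and Lopes (2013). See lemma 1(a) in Shimotsu (2007) and the proof of theorem 1 in Robinson (1995). In that case $\Gamma=\lim_{\lambda\downarrow0}\lambda^{d_0}f(\lambda)\lambda^{d_0}$, where $f$ is the spectral density. Stationary invertible VARFIMA processes are included, and Gaussianity is not needed.

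**Corollary 3.1.** *Assume **A1**–**A3**. Take either $g_j=\operatorname{Re}f_n(\lambda_j)$ and $G=\operatorname{Re}\Gamma$, or $g_j=f_n(\lambda_j)$ and $G=\Gamma$. Then $\Delta_\gamma\to0$ in probability for every $\gamma\in(0,1)$. Hence the conclusions of Theorems 3.2 and 3.3 hold with probability tending to one, and $\widehat d\to d_0$ in probability.*

If $d_0$ is interior to the parameter space, the constrained estimator equals $\widehat d$ with probability tending to one. Every limit law proved for it therefore applies to any solution of $\nabla S(d)=0$.

Consider next the smoothed periodogram with the zero frequency omitted,

$$f_n(\lambda_j)=\sum_{|k|\le\ell,\ k\ne-j}W_n(k)\,I_n(\lambda_{j+k}).\tag{3.2}$$

**Corollary 3.2.** *Assume **A1**. Suppose that $d_0\in[0,1/2)^q$ and that the periodogram satisfies **A2**–**A3** for every bandwidth satisfying **A1**. Let $\ell=o(n)$ and $\sum_{|k|\le\ell}W_n(k)\to1$. Suppose also that $0\le W_n(k)\le C_0b^{-1}(1+|k|/b)^{-2}$, with $C_0$ fixed and $1\le b=o(m)$. Then (3.2) satisfies **A2**–**A3**.*

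The Bartlett weights of Pumi and Lopes (2013) qualify, with $b=n/\ell$, when $\ell=o(n)$, $\ell^2/n\to\infty$ and $m\ell/n\to\infty$. This covers their choices of $\ell$ and $m$. As a by-product, the estimator based on (3.2) is consistent under long memory.

## 4 Asymptotic Distribution and Hypothesis Testing under Near Collinearity

We first compute the error of a Newton step. The sum of its coordinates has a definite sign.

**Lemma 4.1.** *There are $c>0$ and $C<\infty$, depending only on $q$, such that the following holds under the hypothesis of Theorem 3.2. If $e=d^Q-\widehat d$ satisfies $|e|_G\le c$, then (2.3) is well defined, $|\widetilde d-\widehat d|_G\le C|e|_G^2$, and*

$$\Big|\mathbf 1'(\widetilde d-\widehat d)+\tfrac12e'He\Big|\le C(\Delta_\gamma+|e|_G)\,|e|_G^2 .$$

In the rest of this section $g_j=\operatorname{Re}I_n(\lambda_j)$, and we assume the following.

- Assumption **B1**. $X_t=M_n\xi_t$, where $M_n$ is any sequence of real invertible $q\times q$ matrices. The periodogram $I_\xi$ of the process $\{\xi_t\}$ satisfies **A1**–**A3** with $d_0=d_*\mathbf 1$ and $\Gamma=I$.
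- Assumption **B2**. The matrices $\Xi_n=m^{-1/2}\sum_{j\le m}\nu_j\lambda_j^{2d_*}\operatorname{Re}I_\xi(\lambda_j)$ satisfy $\operatorname{tr}(B\,\Xi_n)\overset{d}{\to}N(0,\|B\|_2^2)$ for every real symmetric $B$.

**Remark 4.1.** On diagonalizing $B$, Assumption **B2** becomes the central limit theorem for the score in Lobato (1999), applied to a rotation of $\xi_t$. For Gaussian white noise it follows directly from Lyapunov's theorem. No condition is placed on $M_n$ beyond invertibility.

Put $G_n=M_nM_n'$, $H_n=H(G_n)$, $\rho_n=\rho(G_n)$ and $\widehat H=H(\widehat G(\widehat d))$.

**Theorem 4.1.** *Under **B1**–**B2**, the conclusions of Theorem 3.2 hold with probability tending to one, and*

$$m^{1/2}H_n^{1/2}(\widehat d-d_0)\overset{d}{\to}N(0,I),\qquad H_n^{-1/2}\widehat HH_n^{-1/2}\overset{\mathbb P}{\to}I .$$

*For every real $s\times q$ matrix $R$ of rank $s$,*

$$m\,(R\widehat d-Rd_0)'(R\widehat H^{-1}R')^{-1}(R\widehat d-Rd_0)\overset{d}{\to}\chi^2_s .$$

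Thus the Wald test for a common memory parameter has the correct asymptotic size uniformly over all invertible mixing matrices. Fractional cointegration, where a linear combination has smaller memory, is a different situation (see Robinson and Yajima, 2002) and is not covered.

**Theorem 4.2.** *Assume **B1**–**B2**.*

*(a) If $m^{1/2}\rho_n\to\infty$, then $m^{1/2}H_n^{1/2}(\widetilde d-\widehat d)\to0$ in probability.*

*(b) Suppose that $m\rho_n\to\infty$, and that the correlation matrix of $G_n$ tends to a singular matrix $\mathcal R$ for which $\mathcal R\odot\mathcal R$ is nonsingular. Then $m\rho_n\mathbf 1'(\widehat d-\widetilde d)$ is positive with probability tending to one, and is bounded away from zero and infinity in probability. In particular, the conclusion of (a) fails if $m^{1/2}\rho_n$ is bounded, and*

$$m^{1/2}\rho_n\to0\quad\Longrightarrow\quad m^{1/2}\mathbf 1'(\widetilde d-d_0)\overset{\mathbb P}{\to}-\infty .$$

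An example for (b) is $X_t=(\xi_{1t},\ \xi_{2t},\ \xi_{1t}+\xi_{2t}+\sigma_n\xi_{3t})'$ with $\sigma_n\to0$, that is, two series observed together with a close proxy for their sum. Here $\rho_n\sim\sigma_n^2/4$ and $\det(\mathcal R\odot\mathcal R)=1/2$. When $m^{-1}\ll\sigma_n^2\ll m^{-1/2}$, both $d^Q$ and $\widehat d$ are $m^{1/2}$-consistent. The two-step estimator is not, and it underestimates the average memory.

## 5 Conclusions

The multivariate GSE objective function is not convex, but in large samples it has a single stationary point, which can be reached from any starting value. This justifies the direct optimization advocated by Pumi and Lopes (2013). It also has a statistical advantage: full minimization remains valid under near collinearity, where one Newton step can do worse than its own starting point.

The results are for fixed $q$ and positive semidefinite spectral estimates. Our constants are far too conservative to certify a particular data set, and we make no claim about small samples. The proofs do not cover the variant of Shimotsu (2007) in which the phase depends on $d$. We do not know whether that function has spurious stationary points.

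## Appendix A: Proofs

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $q$. We write $\theta=d-d_0$, $a_r=\theta_r+1/2$, $A=\operatorname{diag}(a_r)$ and $\Delta=\Delta_\gamma$.

### Proof of Proposition 2.1

(a) As $\epsilon\to0$, the determinant in (2.5) tends to a Cauchy determinant, which vanishes exactly when two coordinates of $\theta$ coincide. For $x>0$, $L$ therefore tends to $-\infty$ at $(x,0,0)$ and at $(0,2x,0)$, and has a finite limit at their midpoint.

(b) Let $g_j=c_j(1,\omega_j)'(1,\omega_j)+\epsilon I$, with $\omega=(1,1,2/3)$ and $(c_1,c_2,c_3)=(\sigma,\sigma^{-1},\sigma)$, $\sigma>0$. Put $y=d_2-d_1$. For $\epsilon=0$, (2.2) and the Cauchy–Binet formula give

$$9e^{S(d)}=\sum_{j<k}c_jc_k\,e^{2(\nu_j+\nu_k)d_1}\big(\omega_ke^{\nu_ky}-\omega_je^{\nu_jy}\big)^2 .$$

The term $(1,2)$ vanishes only for $y=0$, and the term $(2,3)$ only for $y=1$. Neither depends on $\sigma$, while the term $(1,3)$ carries the factor $\sigma^2$.

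Since $\nu_1+\nu_2<0<\nu_2+\nu_3$, on the line $y=1/2$ we have $e^S\ge c$ for all $\sigma$. By monotonicity this holds for all $\epsilon\ge0$ as well. Choose a point on $y=0$ with $-d_1$ large and a point on $y=1$ with $d_1$ large. Then take $\sigma$, and finally $\epsilon>0$, small enough that $e^S<c$ at both points. For $\epsilon>0$, $S(d)\to\infty$ as $|d|\to\infty$. Hence $S$ has a local minimum below $\log c$ on each side of the line. ∎

### Proof of Theorem 3.1

Let

$$\Lambda=\int_0^\infty e^{-tA}Ge^{-tA}dt,\qquad\Lambda_1=\int_0^\infty te^{-tA}Ge^{-tA}dt=\int_0^\infty e^{-tA}\Lambda e^{-tA}dt .$$

Their entries are $G_{rs}/(a_r+a_s)$ and $G_{rs}/(a_r+a_s)^2$. Hence $A\Lambda+\Lambda A=G$, $A\Lambda_1+\Lambda_1A=\Lambda$ and

$$u'\nabla L(\theta)=2\,\mathbf 1'u-2\operatorname{Re}\operatorname{tr}(\Lambda^{-1}\Lambda_1D_u).\tag{A.1}$$

Since $2\operatorname{Re}\operatorname{tr}(\Lambda^{-1}\Lambda_1A)=q$ and $D_\theta=A-I/2$,

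$$\theta'\nabla L(\theta)=2\,\mathbf 1'\theta-q+\operatorname{tr}(\Lambda^{-1}\Lambda_1).\tag{A.2}$$

With $B=\Lambda^{-1/2}A\Lambda^{1/2}$, the last trace equals $\int_0^\infty\|e^{-tB}\|_2^2\,dt$. By Schur's theorem, $B$ is unitarily similar to $A+N$ with $N$ strictly upper triangular. The diagonal of $e^{-t(A+N)}$ is $e^{-tA}$, which contributes $\sum_r(1+2\theta_r)^{-1}$ to the integral. Thus

$$\theta'\nabla L(\theta)=\sum_{r=1}^q\frac{4\theta_r^2}{1+2\theta_r}+\int_0^\infty\big\|e^{-t(A+N)}-e^{-tA}\big\|_2^2\,dt .\tag{A.3}$$

The integral vanishes exactly when $N=0$, that is, when $B$ is Hermitian. This means that $A$ commutes with $\Lambda$, or equivalently with $G$. ∎

We also record the derivatives of $L$ at the origin. We have $\operatorname{tr}(\Lambda^{-1}\Lambda_1)=\sum_{r,s}P(\Lambda)_{rs}/(1+\theta_r+\theta_s)$. As $P(\Lambda)\mathbf 1=\mathbf 1$, (A.2) becomes

$$\theta'\nabla L(\theta)=\sum_{r,s}P(\Lambda)_{rs}\frac{(\theta_r+\theta_s)^2}{1+\theta_r+\theta_s}=\theta'H\theta+o(|\theta|^2),\qquad\theta\to0,$$

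for fixed $G$. By (A.1) and (A.2), $\mathbf 1'\nabla L(\theta)=4\,\mathbf 1'\theta-2\theta'\nabla L(\theta)$. Consequently

$$\nabla L(0)=0,\qquad\nabla^2L(0)=H,\qquad\nabla^3L(0)[\mathbf 1,u,u]=-4u'Hu .\tag{A.4}$$

### Proof of Theorem 3.2

Let $t_j=\log(m/j)$ and $\bar t=m^{-1}\sum_jt_j$. Letting $x\uparrow1/m$ in (2.4) shows that $\Delta\ge m^{-\gamma}$. For $\gamma\le1/4$, the elementary bounds on $m!$ therefore give

$$0\le1-\bar t\le(1+\log m)/m\le C\Delta .$$

Let $\mu$ be the matrix measure on $[0,\infty)$ with mass $Y_j/j$ at $t_j$, and put

$$F=\int e^{-tA}M\,d\mu\,M^*e^{-tA},\qquad F_1=\int t\,e^{-tA}M\,d\mu\,M^*e^{-tA}.$$

Then $F=\lambda_m^{-\theta}\widehat G(d)\lambda_m^{-\theta}$ and $S(d)=\log\det F+2\bar t\,\mathbf 1'\theta+\text{const}$. Wherever $F$ is nonsingular, $P(F)=P(\widehat G(d))$ and

$$u'\nabla S(d)=2\bar t\,\mathbf 1'u-2\operatorname{Re}\operatorname{tr}(F^{-1}F_1D_u).\tag{A.5}$$

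By (2.4), $\|\int_{[t,\infty)}e^{-s}d\mu(s)-e^{-t}I\|\le\Delta e^{(\gamma-1)t}$. Let $J\subset[0,\infty)$ be an interval and $\Phi$ a $C^1$ matrix function on its closure. Integration by parts against $e^t\Phi(t)$ gives

$$\Big|\int_J\operatorname{tr}(\Phi\,d\mu)-\int_J\operatorname{tr}\Phi\,dt\Big|\le C\Delta\Big\{\sup_Je^{\gamma t}\|\Phi\|+\int_Je^{\gamma t}\big(\|\Phi\|+\|\dot\Phi\|\big)dt\Big\}.\tag{A.6}$$

An *exponential sum* will mean a function $p(t)=\sum_re^{-b_rt}v_r$, not identically zero, with at most $q$ terms, real *rates* $b_r$ and $v_r\in\mathbb C^q$. We need two lemmas whose constants do not depend on the size of the rates or on the gaps between them.

**Lemma A.1.** *Let $p$ be an exponential sum and $h>0$.*

*(a) The set $\{|p|\ge h\}$ is a union of at most $C$ intervals, and on each of them $pp^*/|p|^2$ has total variation at most $C$.*

*(b) If all rates are nonnegative and $|p|\le h$ on a subset of $[0,1]$ of measure at least $1/2$, then $|p(s)|\le Chs^{q-1}$ for $s\ge1$.*

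*Proof.* (a) By Rolle's theorem, a real combination of $k$ real exponentials has fewer than $k$ zeros or vanishes identically. Apply this to $|p|^2-h^2$, and to the numerators of the derivatives of the real and imaginary parts of the entries of $pp^*/|p|^2$. These parts are bounded by one and have at most $C$ intervals of monotonicity.

(b) It suffices to treat a real scalar $p$ with $h=1$. A set of measure $1/2$ contains $2^q$ points at mutual distance at least $\sigma=2^{-q-2}$. We prove the following by induction on $k$: if $p$ has at most $k$ terms and $|p|\le1$ at $2^{k-1}$ such points of $[0,1]$, the largest being $s_*$, then $|p(s)|\le C(1+s)^{k-1}$ for $s\ge s_*$.

For $k=1$, $|p|$ is nonincreasing. For $k>1$, let $b$ be one of the rates. Then $p_1=\dot p+bp$ has at most $k-1$ terms, and

$$p(s)=e^{-b(s-s_0)}p(s_0)+\int_{s_0}^se^{-b(s-y)}p_1(y)\,dy .$$

Group the points into consecutive pairs. By this identity, each pair encloses a point at which

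$$|p_1|\le2\Big/\int_0^\sigma e^{-by}dy\le2(b+1/\sigma).$$

The new points are again $\sigma$-separated, so $|p_1(y)|\le C(1+b)(1+y)^{k-2}$ for $y\ge s_*$. To finish, use the identity with $s_0=s_*$, together with $(1+b)\int_0^se^{-by}dy\le1+s$. ∎

Write $\langle p,\tilde p\rangle_\mu=\int p^*d\mu\,\tilde p$, and let $\|\cdot\|_\mu$ be the associated seminorm.

**Lemma A.2.** *There is $C_1=C_1(q)\ge1$ with the following property. Let $K\ge2$ and $\gamma=1/(2K)$, and suppose that $\Delta$ is small enough in terms of $K$ and $q$. Then every exponential sum has $\|p\|_\mu>0$, and for $\alpha,\beta,\tau\in[1/K,K]$:*

*(a) if all rates are at least $\beta$, then $\|tp\|_\mu\le C_1\beta^{-1}\|p\|_\mu$;*

*(b) if all rates are at most $\alpha$, then $\|1_{[0,\tau]}p\|_\mu^2\le C_1\alpha\tau\|p\|_\mu^2$.*

*Proof.* Let $J\subset[0,2K]$ be a closed interval of length $|J|\ge1/K$, and let $h$ be a median of $|p|$ on $J$. It is positive, since $p$ has finitely many zeros. Apply (A.6) with $\Phi=pp^*/|p|^2$ to the intervals forming $J\cap\{|p|\ge h\}$. By Lemma A.1(a), for some $C_K$ depending on $K$ and $q$,

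$$\|p\|_\mu^2\ge h^2\big(|J|/2-C_K\Delta\big)\ge h^2|J|/4 .\tag{A.7}$$

For upper bounds we use $p^*d\mu\,p\le|p|^2\operatorname{tr}d\mu$. For small $\Delta$, (A.6) gives $\int e^{-\beta t}\operatorname{tr}d\mu\le2q/\beta$ and $\operatorname{tr}\mu([0,\tau])\le2q\tau$.

(a) Take $J=[0,1/\beta]$ and apply Lemma A.1(b) to $e^sp(s/\beta)$. This gives $t|p(t)|\le Ch\beta^{-1}e^{-\beta t/2}$ for $t\ge1/\beta$. Hence $\|tp\|_\mu^2\le\beta^{-2}\|p\|_\mu^2+Ch^2\beta^{-3}$, and (A.7) completes the bound.

(b) We may assume $\tau\le1/\alpha$. Take $J=[1/\alpha,2/\alpha]$ and apply Lemma A.1(b) to $e^{-s}p((2-s)/\alpha)$, whose rates are nonnegative. This gives $|p|\le Ch$ on $[0,1/\alpha]$. Hence $\|1_{[0,\tau]}p\|_\mu^2\le Ch^2\tau$, and we use (A.7) again. ∎

Now fix

$$\kappa=16qC_1,\qquad K=\kappa^{2q+2},\qquad\gamma=1/(2K).$$

The number $\delta$ will be decreased finitely many times, in terms of $q$ only. For $z\in\mathbb C^q\setminus\{0\}$, the function $p_z(t)=M^*e^{-tA}z$ is an exponential sum and $z^*Fz=\|p_z\|_\mu^2>0$. So $\widehat G(d)$ is positive definite for every $d$.

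Call $u\ne0$ an *outward direction* at $d$ if

$$u_r\theta_r>0\ \text{ whenever }u_r\ne0,\qquad\text{and}\qquad u'\nabla S(d)\ge c\,|u|_F .\tag{A.8}$$

We shall find one at every point outside an ellipsoid on which $S$ is strictly convex.

**Step 1: some $a_r$ lies outside $[1/K,K]$.** By the pigeonhole principle there is an interval $(\alpha,\beta)$, with $\beta=\kappa^2\alpha$, which contains no $a_r$ and is of one of two kinds:

1. if $\max_ra_r>K$, then $\alpha=\kappa^{2i}$ with $0\le i<q$;
2. if $\min_ra_r<1/K$, then $\alpha=\kappa^{-2i}$ with $2\le i\le q+1$.

Put $\tau=1/(\kappa\alpha)$. Call an index *slow* if $a_r\le\alpha$ and *fast* otherwise, and let $v$ be the indicator vector of the fast indices. If $z$ is supported on the slow indices and $\tilde z$ on the fast ones, Lemma A.2 gives

$$|\langle p_z,p_{\tilde z}\rangle_\mu|\le\|1_{[0,\tau]}p_z\|_\mu\|p_{\tilde z}\|_\mu+\tau^{-1}\|p_z\|_\mu\|tp_{\tilde z}\|_\mu\le\Big(\sqrt{\frac{C_1}{\kappa}}+\frac{C_1}{\kappa}\Big)\|p_z\|_\mu\|p_{\tilde z}\|_\mu .$$

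The factor in parentheses is at most $1/2$. Give $\mathbb C^q$ the inner product defined by $F$. The projections $D_v$ and $I-D_v$ then have norm at most $\sqrt2$, so $|v|_F$ and $|\mathbf 1-v|_F$ are at most $\sqrt{2q}$.

In this inner product, $T=F^{-1}F_1$ represents the form $\langle p_z,tp_{\tilde z}\rangle_\mu$. It is self-adjoint and nonnegative, and the norm of $Tz$ is at most $\|tp_z\|_\mu$. By Lemma A.2(a),

$$|\operatorname{tr}(TD_v)|\le2qC_1/\beta=\tau/8 .$$

In the first case there is a fast index and $\tau\le1/16$. So (A.5) gives $v'\nabla S(d)\ge2\bar t-\tau/4\ge1$. Fast indices have $\theta_r>0$, and hence $v$ is an outward direction.

In the second case there is a slow index and $\tau\ge\kappa^3$. For a unit vector $z$ supported on the slow indices, Lemma A.2(b) gives

$$\operatorname{tr}T\ge\langle p_z,tp_z\rangle_\mu\ge\tau(1-C_1/\kappa)\ge\tau/2 .$$

With $u=v-\mathbf 1$, (A.5) gives $u'\nabla S(d)\ge-2q-\tau/4+\tau\ge1$. Slow indices have $\theta_r<0$, and hence $u$ is an outward direction.

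**Step 2: a neighborhood of $d_0$.** For a complex matrix $Z$ with $\|Z\|_2\le1/8$, define

$$\mathcal F(Z)=\int e^{-t}e^{-tZ}\,d\mu\,e^{-tZ^*},\qquad\Psi(Z)=\log\det\mathcal F(Z)+2\bar t\operatorname{Re}\operatorname{tr}Z .$$

Define $\mathcal F_0$ and $\Psi_0$ in the same way, with $I\,dt$ and $1$ in place of $d\mu$ and $\bar t$. These two functions depend only on $q$, and $\mathcal F_0\ge\frac45I$. The integrand, its $Z$-derivatives up to order four, and their $t$-derivatives are $O(e^{-t/2})$. By (A.6), $\mathcal F-\mathcal F_0$ and $\Psi-\Psi_0$ are therefore $O(\Delta)$, together with their derivatives up to order four.

The linear map $u\mapsto Z_u=M^{-1}D_uM$ satisfies $\|Z_u\|_2=|u|_G$. We have $F=M\mathcal F(Z_\theta)M^*$ and, up to additive constants, $S(d)=\Psi(Z_\theta)$ and $L(\theta)=\Psi_0(Z_\theta)$. Put $\omega=\Delta+|\theta|_G$. For $\omega\le c$, (A.4) and (2.6) now yield

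$$\begin{gathered}|u'\nabla S(d_0)|\le C\Delta|u|_G,\qquad|u'(\nabla^2S(d)-H)v|\le C\omega|u|_G|v|_G,\\ |u|_F=(1+O(\omega))\,|u|_G,\end{gathered}\tag{A.9}$$

and

$$\big|\nabla^3S(d)[v,u,u]\big|\le C|v|_G|u|_G^2,\qquad\big|\nabla^3S(d)[\mathbf 1,u,u]+4u'Hu\big|\le C\omega|u|_G^2 .\tag{A.10}$$

Fix $\eta=\eta(q)\le1/8$ so small that, for small $\delta$, on the ellipsoid $\mathcal B=\{d:|\theta|_G\le\eta\}$ these bounds hold and

$$u'\nabla^2S(d)u\ge|u|_G^2,\qquad|u|_F\le2|u|_G .$$

On $\mathcal B$ we then have $S(d)-S(d_0)\ge\frac12|\theta|_G^2-C\Delta|\theta|_G$. So the minimizer $\widehat d$ of $S$ over $\mathcal B$ satisfies $|\widehat d-d_0|_G\le C\Delta\le\eta/2$. It is the only stationary point in $\mathcal B$.

**Step 3: all $a_r$ lie in $[1/K,K]$ and $d\notin\mathcal B$.** We use the notation of the proof of Theorem 3.1. The matrix

$$B+B^*=\Lambda^{-1/2}G\Lambda^{-1/2}\tag{A.11}$$

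is positive definite and has trace $2\sum_ra_r\le C$. It is unitarily similar to $2A+N+N^*$. Hence $\|N\|_2$, $\|B\|$ and $\|\Lambda^{-1/2}M\|$ are at most $C$, whatever $G$ may be.

The exponential series gives $\|e^{-t(A+N)}-e^{-tA}+tN\|_2\le Ct^2\|N\|_2$ for $t\le1$. The integral in (A.3) is therefore at least $c\|N\|_2^2$. Since $|\theta|_\Lambda^2=|\theta|^2+\|N\|_2^2$, we obtain

$$\theta'\nabla L(\theta)\ge c\,|\theta|_\Lambda^2 .$$

Next expand $e^{-t(A+N)}$ by iterating Duhamel's formula. Terms with $q$ or more factors $N$ vanish, so $\|e^{-tB}\|\le C(1+t)^{q-1}e^{-t/K}$. It follows that

$$V(t)=\Lambda^{-1/2}e^{-tA}M=e^{-tB}\Lambda^{-1/2}M\quad\text{satisfies}\quad\|V(t)\|+\|\dot V(t)\|\le Ce^{-t/(2K)} .$$

Apply (A.6) to the entries of $\int V\,d\mu\,V^*$ and $\int tV\,d\mu\,V^*$. This gives

$$\Lambda^{-1/2}F\Lambda^{-1/2}=I+O(\Delta),\qquad\Lambda^{-1/2}F_1\Lambda^{-1/2}=\Lambda^{-1/2}\Lambda_1\Lambda^{-1/2}+O(\Delta),$$

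where $\|\Lambda^{-1/2}\Lambda_1\Lambda^{-1/2}\|\le C$. Comparing (A.5) with (A.1), we find

$$\theta'\nabla S(d)\ge c\,|\theta|_\Lambda^2-C\Delta|\theta|_\Lambda,\qquad|\theta|_F\le2|\theta|_\Lambda .$$

By (A.11), $\|\Lambda^{-1/2}G\Lambda^{-1/2}-I\|\le2|\theta|_\Lambda$. So either $|\theta|_\Lambda>1/4$, or $|\theta|_G\le2|\theta|_\Lambda$ by (2.6). As $d\notin\mathcal B$, in both cases $|\theta|_\Lambda\ge\eta/2$. For small $\delta$, $\theta$ is therefore an outward direction.

**Step 4: conclusion.** Every $d\notin\mathcal B$ has an outward direction $u$, so $d$ is not stationary. If a box contains $d_0$ and $d$, it also contains $d-su$ for small $s>0$, so $d$ is not stationary in that box either.

Thus all points stationary in a box $\Theta\ni d_0$ lie in the convex set $\Theta\cap\mathcal B$, on which $S$ is strictly convex. There is at most one such point, and a minimizer over $\Theta$ is one. This proves (b).

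On $\mathcal B$, strong convexity gives $S(d)-S(\widehat d)\ge\frac12|d-\widehat d|_G^2$. Given $d\notin\mathcal B$, take a box containing $d$ and $\mathcal B$, and remove the interior of $\mathcal B$ from it. By the first paragraph, the minimum of $S$ over the remaining set is attained on $\partial\mathcal B$. Hence $S(d)\ge S(\widehat d)+\eta^2/8$. This proves (a) and the first inequality in (c).

Let

$$\chi(d)=\sup_{u\ne0}\frac{u'\nabla S(d)}{|u|_F}=\big\{\nabla S(d)'P(\widehat G(d))^{-1}\nabla S(d)\big\}^{1/2}.$$

Outside $\mathcal B$, $\chi\ge c$ by (A.8). Inside $\mathcal B$,

$$S(d)-S(\widehat d)\le2\chi(d)|d-\widehat d|_G-\tfrac12|d-\widehat d|_G^2\le2\chi(d)^2 .$$

This completes (c).

Finally, let $w=\widehat d-d_0+H^{-1}\nabla S(d_0)$. Integrating the Hessian from $d_0$ to $\widehat d$ and using (A.9) gives $w'Hw\le C\Delta|w|_G|\widehat d-d_0|_G$, which proves (d). ∎

### Proof of Theorem 3.3

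Let $E$ be the matrix whose determinant appears in (2.2), and put

$$U_j=m^{-1}E^{-1/2}e^{\nu_jD_d}g_je^{\nu_jD_d}E^{-1/2},\qquad Z=E^{-1/2}D_uE^{1/2}.$$

Then $U_j\ge0$, $\sum_jU_j=I$ and $\|Z\|_2=|u|_F$. Since $\log\det X\le\operatorname{tr}X-q$ for positive definite $X$,

$$S(d+u)-S(d)=\log\det\sum_je^{\nu_jZ}U_je^{\nu_jZ^*}\le\sum_j\operatorname{tr}\big[U_j(e^{\nu_jZ^*}e^{\nu_jZ}-I)\big].$$

The linear term on the right is $u'\nabla S(d)$. As $|\nu_j|\le\log m$, it follows that $\chi(d)\le2q\log m$. Using $e^x-1-x\le x^2$ on $[0,1]$, we also get

$$S(d+u)-S(d)\le u'\nabla S(d)+4q\log^2m\,|u|_F^2\qquad\text{if }2|u|_F\log m\le1 .$$

The step in (3.1) has $|u|_F=\chi/(8q\log^2m)\le1/(4\log m)$. It therefore decreases $S$ by at least $\chi^2/(16q\log^2m)$. By Theorem 3.2(c), $s_k=S(d^{(k)})-S(\widehat d)$ satisfies

$$s_{k+1}\le s_k-c\min\{1,s_k\}/\log^2m .$$

By the other inequality in (c), $|d^{(k)}-\widehat d|\le\epsilon$ for $k\ge C\log^2m\,\{s_0+\log(1/\epsilon)\}$.

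It remains to bound $s_0$. By Hadamard's inequality, $S$ is at most the sum of the $q$ univariate objective functions, and each of these has Lipschitz constant $2\log m$. Since $(1-\Delta)G\le\widehat G(d_0)\le(1+\Delta)G$, this sum exceeds $S$ at $d_0$ by at most $C+q\log(1/\rho(G))$. By convexity on $\mathcal B$ and (A.9), $S(d_0)-S(\widehat d)\le C$. Thus

$$s_0\le C\big\{1+|d^{(0)}-d_0|\log m+\log(1/\rho(G))\big\}.\qquad∎$$

### Proof of Corollary 3.1

In this proof and the next, constants may depend on the process, the weights and $\gamma$. Let $\Sigma(x)=m^{-1}\sum_{j\le xm}Y_j$. By **A2** and monotonicity, $\sup_{0\le x\le1}\|\Sigma(x)-xI\|\to0$ in probability. By **A3**, $\mathbb E\|\Sigma(x)\|\le Cx$, so that

$$\mathbb E\sup_{0<x\le2^{-k_0}}x^{\gamma-1}\|\Sigma(x)-xI\|\le C\sum_{k\ge k_0}2^{-k\gamma}.$$

Let $n\to\infty$ and then $k_0\to\infty$. ∎

### Proof of Corollary 3.2

Set $W_n(k)=0$ for $|k|>\ell$. By **A3** for the periodogram at bandwidth $m+\ell$, the $r$-th diagonal entry of $J_j$ has mean at most

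$$C\sum_{i\ne0}W_n(i-j)\,(j/|i|)^{2d_{0r}} .$$

For $|i|\ge j/2$ the power is at most $2$. For $|i|<j/2$ we have $W_n(i-j)\le C\min\{1/j,\,b/j^2\}$, and the powers add up to at most $Cj$. This proves **A3**.

In view of **A3**, it suffices to show that $m^{-1}\sum_{ym<j\le xm}J_j\to(x-y)\Gamma$ for $0<y<x$. Choose $h$ with $b=o(h)$ and $h=o(m)$. By the bounds just given and positivity, the terms of (3.2) with $|k|>h$ contribute $O(b/h+b/(ym))$ in $L^1$.

For $|k|\le h$ and $j>ym$, $\lambda_j/\lambda_{j+k}\to1$ uniformly. Shifting the range of $j$ by $k$ changes the average of the normalized periodogram by $O(h/m)$ in $L^1$. Finally, $\sum_{|k|\le h}W_n(k)\to1$. The average of the $J_j$ thus differs by $o(1)$ in $L^1$ from the corresponding average for the periodogram. ∎

### Proof of Lemma 4.1

For $|e|_G\le\eta/2$, the segment from $\widehat d$ to $d^Q$ lies in $\mathcal B$. Put $w=\widetilde d-\widehat d$. Since $\nabla S(\widehat d)=0$, for every $v$,

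$$v'\nabla^2S(d^Q)w=v'\big\{\nabla^2S(d^Q)e-\nabla S(d^Q)\big\}=\int_0^1s\,\nabla^3S(\widehat d+se)[v,e,e]\,ds .$$

Taking $v=w$ and using (A.10) gives $|w|_G\le C|e|_G^2$.

Now take $v=\mathbf 1$. By (A.9) and $H\mathbf 1=4\cdot\mathbf 1$, the left side is $4\,\mathbf 1'w+O((\Delta+|e|_G)|w|_G)$. By (A.10), the right side is $-2e'He+O((\Delta+|e|_G)|e|_G^2)$. ∎

### Proof of Theorem 4.1

With $M=M_n$, the matrices $Y_j=\lambda_j^{2d_*}\operatorname{Re}I_\xi(\lambda_j)$ do not depend on $M_n$. By Corollary 3.1, $\Delta\to0$ in probability, so Theorem 3.2 applies. Differentiation gives

$$m^{1/2}u'\nabla S(d_0)=2\operatorname{tr}\big(Z_u\,\Xi_n\,\Sigma(1)^{-1}\big),$$

where $\Sigma(1)\to I$ in probability. By **B2**, $\Xi_n$ converges in distribution to a symmetric Gaussian matrix.

Let $u=H_n^{-1/2}v$ with $|v|=1$. Then

$$\|Z_u+Z_u'\|_2^2=2|u|_{G_n}^2+2|u|^2=u'H_nu=1,$$

and in particular $Z_u$ is bounded. Every subsequence has a further subsequence along which $Z_u$ converges. Along it,

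$$m^{1/2}u'\nabla S(d_0)=\operatorname{tr}\{(Z_u+Z_u')\Xi_n\}+o_{\mathbb P}(1)\overset d\to N(0,1).$$

Hence $m^{1/2}H_n^{-1/2}\nabla S(d_0)\overset d\to N(0,I)$, and Theorem 3.2(d) gives the first assertion. The second follows from the last relation in (A.9).

With $H_n$ in place of $\widehat H$, the Wald statistic is the squared norm of a nonrandom rank $s$ orthogonal projection of $m^{1/2}H_n^{1/2}(\widehat d-d_0)$. It converges to $\chi_s^2$, again by passing to subsequences. Using $\widehat H$ multiplies it by $1+o_{\mathbb P}(1)$. ∎

### Proof of Theorem 4.2

Let $v_r'$ be the $r$-th row of $M_n$, normalized to length one, so that $\mathcal R_n=(v_r'v_s)$ is the correlation matrix of $G_n$. Apply Theorem 3.2(d) in dimension one to the series $v_r'\xi_t$. It shows that $\zeta_n=m^{1/2}(d^Q-d_0)$ has coordinates

$$\zeta_{nr}=-\tfrac12v_r'\,\Xi_nv_r+o_{\mathbb P}(1).$$

By (2.6) and Theorem 4.1, $e=d^Q-\widehat d$ satisfies $|e|_{G_n}^2=O_{\mathbb P}(1/(m\rho_n))$. Part (a) now follows from Lemma 4.1.

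In (b), $|e|_{G_n}\to0$ in probability, so Lemma 4.1 gives

$$\mathbf 1'(\widehat d-\widetilde d)=\big(\tfrac12+o_{\mathbb P}(1)\big)\,e'H_ne .$$

It remains to bound $m\rho_n|e|_{G_n}^2$ away from zero in probability. Since $\rho_n\to0$ and $m|\widehat d-d_0|_{G_n}^2=O_{\mathbb P}(1)$, it suffices to do so for $\rho_n|\zeta_n|_{G_n}^2$.

Let $x_n$ be a unit eigenvector of $\mathcal R_n$ for the eigenvalue $\rho_n$. Then $\rho_n\mathcal R_n^{-1}\ge x_nx_n'$, and therefore

$$\rho_n|\zeta_n|_{G_n}^2\ge\zeta_n'D_{x_n}\mathcal R_nD_{x_n}\zeta_n .$$

From any subsequence, extract one along which $x_n\to x$ and the $v_r$ converge. By **B2**, $\zeta_n\overset d\to\zeta\sim N(0,\frac14\mathcal R\odot\mathcal R)$, and this law is nondegenerate. The matrix $D_x\mathcal RD_x$ is positive semidefinite with trace one, so $\zeta'D_x\mathcal RD_x\zeta>0$ almost surely. This proves the lower bound. The remaining assertions follow because $m^{1/2}\mathbf 1'(\widehat d-d_0)=O_{\mathbb P}(1)$ and $H_n\ge4I$. ∎
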